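# Subspace-Informed Matrix Completion Below the Coherence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a low-rank $n\times n$ matrix from entries observed independently with probability $p$, when estimates of its column and row spaces are built into a weighted nuclear norm. Let $h$ be the largest leverage score. Existing exact-recovery guarantees for this program need $p\gtrsim h\log n$ however accurate the estimates are, and the unweighted program is now known to succeed at the same rate. We prove a guarantee, valid for all weights and all principal angles, that goes below this rate. It involves a trimmed leverage $\rho\le h$ that ignores the heaviest rows and columns. Suppose the true and prior subspaces have equal dimension, their angles are at most $\theta$, and $h$ also bounds the leverage scores of their sums. Then the rate

$$p\asymp\max\{\rho\log n,\ h\sin^2\theta,\ (\rho h^2\sin^2\theta)^{1/3}\}$$

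is sufficient for explicit weights and necessary, in the worst case, for every choice of weights. Inexact priors can therefore save polynomial factors in exact completion. We also give an instance on which one weight per subspace needs $\Omega(n^2)$ entries while multiple weights need $O(n\log n)$.

## I. Introduction

In matrix completion, a matrix $X\in\mathbb R^{n\times n}$, $n\ge2$, of rank close to $r$ is estimated from a random set $\Omega$ of its entries. Let the indicators $\omega_{ij}$ of $\Omega$ be independent with mean $p$. Let $\mathcal P_\Omega$ zero the entries outside $\Omega$, and put $\mathcal R_\Omega=p^{-1}\mathcal P_\Omega$. The data are $Y=\mathcal R_\Omega(X+E)$, where the noise obeys $\|\mathcal R_\Omega(E)\|_F\le e$.

Suppose we also have $r'$-dimensional estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column and row spaces, with orthonormal bases $\widetilde U,\widetilde V$. Fazael Ardakani, Daei, Amini, Skoglund and Fodor [1] study the program

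$$\min_Z\ \|Q_UZQ_V\|_*\quad\text{s.t.}\quad\|Y-\mathcal R_\Omega(Z)\|_F\le e,\tag{1}$$

where

$$Q_U=\widetilde U\Lambda\widetilde U^T+P_{\widetilde{\mathcal U}^\perp},\qquad Q_V=\widetilde V\Gamma\widetilde V^T+P_{\widetilde{\mathcal V}^\perp},$$

and $\Lambda,\Gamma$ are diagonal with entries in $(0,1]$. Let $X_r$ be a rank-$r$ truncated SVD of $X$, and let $X_{r^+}=X-X_r$. Their main theorem bounds the error by a multiple of $\|X_{r^+}\|_*/\sqrt p+e\sqrt{pn}$ when

$$p\gtrsim\max\{\log(\alpha_1n),1\}\,\frac{\eta r\log n}{n}\,\max\Big\{\alpha_2^2\Big(1+\frac{\breve\eta}{\eta}\Big),1\Big\},\qquad\alpha_3\le\frac14.\tag{2}$$

Here $\eta$ is the coherence of $X_r$, and $\breve\eta$ is that of the sums of the true and prior subspaces. The $\alpha_i$ depend on the weights and the principal angles.

The right side of (2) is never below $\eta r\log n/n$. We determine how far below this level a prior can take program (1).

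### A. Prior Arts

Without a prior, the guarantee of Candès and Recht [2] was improved in [3]–[6]. Hariri [7] and Yan et al. [8] recently reached $p\gtrsim\eta r\log n/n$, which is optimal over all matrices of coherence $\eta$ [3], [7]. Condition (2) therefore no longer shows any gain in order from using a prior.

The single-weight version of (1) is due to Aravkin et al. [9]. Eftekhari, Yang and Wakin [10] analyzed it and proposed the weight $\sqrt{\tan\theta}$. Their best rate is also $\eta r\log n/n$. López [11] and Yang and Ma [12] use fewer samples, but obtain approximate recovery, with an error that depends on the inaccuracy of the prior.

Coherent matrices can also be handled by changing the sampling distribution [13], [14], or by rescaling rows and columns [13], [15]. Our two theorems keep both uniform sampling and program (1). The trimmed leverage defined below is related in spirit to the subspace regularity of Kelner et al. [16].

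### B. Contributions and key differences with prior works

1. **A guarantee below the coherence bound.** Theorem 1 has no counterpart of the restriction $\alpha_3\le1/4$. Its only logarithm in the sampling rate multiplies the trimmed leverage, which can be smaller than $\eta r/n$ by a factor of order $n/r$.

2. **The optimal rate and weights.** Theorem 2 gives the worst-case sampling rate of (1) up to absolute constants. Its lower bound holds even for weights chosen after seeing $X$ and $\Omega$.

3. **A gain without priors.** Corollary 1 sharpens the bound of [7], [8], and removes the logarithm when the largest leverage scores are atypical.

4. **Multiple weights can be necessary.** Proposition 2 separates multiple weights from a single weight by a factor $n/\log n$.

The certificate is built by Gross's golfing scheme [4], tracking row and column norms as in Chen [5]. Adaptive batches appear in [4], [17], magnitude-dependent entry sampling in [18], and the removal of overloaded columns in [19]. Here each entry spends its sampling probability at a speed set by the current residual in its row and column. A column is discarded for one round whenever the heavy rows disturb it too much.

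### C. Outline

Section II defines the parameters and Section III states the results. Section IV applies them to coherent matrices, and Section V concludes. The longer proofs are in the appendices.

### D. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_{2\to\infty}$ for the largest row norm of $A$. The $e_i$ are the standard basis vectors, and $a\vee b=\max\{a,b\}$. The orthogonal projector onto a subspace $\mathcal U$, or onto the column space of a matrix $U$, is $P_{\mathcal U}$ or $P_U$. For $T=T(U,V)=\{AV^T+UB^T\}$,

$$\mathcal P_TZ=P_UZ+ZP_V-P_UZP_V,\qquad T^\perp=\{Z:U^TZ=0,\ ZV=0\}.$$

The symbols $C,c,\lesssim,\asymp$ involve absolute constants unless stated otherwise. The *noiseless case* means $X=X_r$ and $e=0$.

## II. Background

**Definition 1.** Let a nonzero subspace $\mathcal U\subseteq\mathbb R^n$ have an orthonormal basis with rows $u_i^T$. For $0\le\delta<1$, its *maximum leverage* and *trimmed leverage* are

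$$h(\mathcal U)=\max_i\|u_i\|^2,\qquad\rho_\delta(\mathcal U)=\min\Big\{t\ge0:\Big\|\sum_{i:\,\|u_i\|^2>t}u_iu_i^T\Big\|\le\delta\Big\}.$$

For a pair of subspaces we take the larger of the two values.

Always $\rho_\delta\le h$. Let $\mathcal U_r,\mathcal V_r$ be the column and row spaces of $X_r$, assumed to have dimension $r\ge1$, with orthonormal bases $U_r,V_r$. Then $h(\mathcal U_r,\mathcal V_r)=\eta r/n$. Put

$$\breve{\mathcal U}=\mathcal U_r+\widetilde{\mathcal U},\qquad\breve{\mathcal V}=\mathcal V_r+\widetilde{\mathcal V},\qquad\breve h=h(\breve{\mathcal U},\breve{\mathcal V}).$$

Small weights can make some wrong directions cheap. We treat those directions as part of the signal.

**Definition 2.** The *effective column space* $\mathcal U$ is the sum of $\mathcal U_r$ and the eigenspaces of $P_{\mathcal U_r^\perp}Q_U^{-2}P_{\mathcal U_r^\perp}$ with eigenvalue above $16/9$. The effective row space $\mathcal V$ is defined in the same way.

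The range of $Q_U^{-2}-I$ lies in $\widetilde{\mathcal U}$, so

$$\mathcal U_r\subseteq\mathcal U\subseteq\breve{\mathcal U},\qquad\|Q_U^{-1}P_{\mathcal U^\perp}\|\le4/3,\tag{3}$$

and likewise for $\mathcal V$. Let $U,V$ be orthonormal bases of $\mathcal U,\mathcal V$, with rows $u_i^T,v_j^T$. Put $D_U=\operatorname{diag}(\|u_i\|)$ and $D_V=\operatorname{diag}(\|v_j\|)$.

Take a compact SVD $Q_UX_rQ_V=\bar U\bar\Sigma\bar V^T$ and define

$$S=Q_U\bar U\bar V^TQ_V,\qquad F=SV,\qquad G=S^TU,\qquad\beta=\|Q_U\bar U\|\vee\|Q_V\bar V\|\le1.$$

The sampling rate depends on $S$ through

$$\begin{aligned}a_1&=\|F\|_{2\to\infty}\vee\|G\|_{2\to\infty},\\a_2&=\|D_UF\|\vee\|D_VG\|,\\a_3&=\|D_UF\|_{2\to\infty}\vee\|D_VG\|_{2\to\infty}.\end{aligned}$$

## III. Main results

**Theorem 1.** *Fix $X$, any prior subspaces and any weights in $(0,1]$. Let $\delta\in[0,1)$ satisfy $199\beta^2\delta\le1-\delta$; the value $\delta=1/200$ is always allowed. Put $\rho=\rho_\delta(\mathcal U,\mathcal V)$ and $h=h(\mathcal U,\mathcal V)$. There is a constant $C_\delta$, depending only on $\delta$, such that if*

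$$1\ge p\ge C_\delta\max\{\rho\log n,\ a_1^2,\ a_2\sqrt\rho,\ (a_3^2\rho)^{1/3}\},\tag{4}$$

*then with probability at least $1-n^{-20}$, for every admissible noise, every solution $\hat X$ of (1) satisfies*

$$\|\hat X-X\|_F\le C_\delta\,\chi\Big(\frac{\|X_{r^+}\|_*}{\sqrt p}+e\sqrt{pn}\Big),\qquad\chi=\sqrt{1+\frac{h\log n}{p}}.\tag{5}$$

*In the noiseless case, $X$ is the unique solution on this event.*

Proof. See Appendix B.

**Remark 1** (A simpler condition). Let $\alpha=\|F\|\vee\|G\|$. The columns of $F$ lie in $\breve{\mathcal U}$ and those of $G$ in $\breve{\mathcal V}$. Hence $a_1^2\le\alpha^2\breve h$, $a_2^2\le\alpha^2h$ and $a_3^2\le\alpha^2\breve hh$. Since $a_2\sqrt\rho\le\max\{\rho,\alpha^2\breve h\}$, it suffices that

$$p\ge C_\delta\max\{\rho\log n,\ \alpha^2\breve h,\ (\alpha^2\breve h\,h\rho)^{1/3}\}.\tag{6}$$

This maximum is at most $\max\{h\log n,\alpha^2\breve h\}$.

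**Remark 2** (Comparison with [1]). In [1] the weights are attached to principal vectors. A principal vector $u\in\mathcal U_r$ with angle $\theta$ and weight $\lambda$ has

$$\|Q_U^2u\|=f_1=\sqrt{\lambda^4\cos^2\theta+\sin^2\theta},\qquad\|Q_Uu\|=f_2=\sqrt{\lambda^2\cos^2\theta+\sin^2\theta}.$$

The two summands defining $\alpha_2$ there are thus $\|Q_U\bar U\|\|Q_VV_r\|$ and $\|Q_V\bar V\|\|Q_UU_r\|$.

The proof in [1] uses $\alpha_3\le1/4$ to bound a sum that contains the largest of the deficits $1-\lambda/f_2$ and $1-\lambda'$. Here $\lambda'$ runs over the weights of the $r'-r$ remaining directions. (The printed formula has the smallest deficit, but the proof needs the largest.) The eigenvalues in Definition 2, other than $0$ and $1$, are among the numbers $(f_2/\lambda)^2$ and $\lambda'^{-2}$. So this hypothesis gives $\mathcal U=\mathcal U_r$ and $\mathcal V=\mathcal V_r$, and then $\alpha\le\alpha_2$.

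For $r'=O(r)$, condition (2) now implies both (6) and $\chi\lesssim1$, so Theorem 1 contains the main theorem of [1]. The same holds for all $r'$ if the factor $(r+r')/r$ from the certificate lemma of [1] is kept in (2).

The term $a_1^2$ has an elementary converse for each individual matrix.

**Proposition 1.** *Let $a_0=\|SV_r\|_{2\to\infty}\vee\|S^TU_r\|_{2\to\infty}$, which equals $a_1$ when $\mathcal U=\mathcal U_r$ and $\mathcal V=\mathcal V_r$. In the noiseless case, $X$ solves (1) with probability at most $p/a_0^2$.*

Proof. See Appendix E.

### A. Uniform Weighting

Fix numbers $8r/n\le\rho\le h\le1$ and $0<\theta\le\pi/2$. Let $\mathcal M(\rho,h,\theta)$ be the set of triples $(X,\widetilde{\mathcal U},\widetilde{\mathcal V})$ such that

- $\operatorname{rank}X=r=r'$, and all principal angles between the true and prior subspaces are at most $\theta$;
- $\rho_{1/200}(\mathcal U_r,\mathcal V_r)\le\rho$ and $\breve h\le h$.

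Define

$$p_\star=\max\{\rho\log n,\ h\sin^2\theta,\ (\rho h^2\sin^2\theta)^{1/3}\}.$$

**Theorem 2.** *Consider the noiseless case.*

*(a) Let $\Lambda=\Gamma=\sqrt{\sin\theta}\,I$ and $p\ge\min\{1,Cp_\star\}$. For each triple in $\mathcal M(\rho,h,\theta)$, the matrix $X$ is the unique solution of (1) with probability at least $1-n^{-20}$.*

*(b) There is a triple in $\mathcal M(\rho,h,\theta)$ with the following property. If $p\le c\min\{1,p_\star\}$, then with probability at least $3/4$ no choice of the bases $\widetilde U,\widetilde V$ and the weights $\Lambda,\Gamma$ makes $X$ a solution of (1).*

Proof. See Appendix E.

For small angles, the weight in (a) is essentially the one proposed in [10]. Theorem 2 shows that it is order-optimal over the class.

**Remark 3** (Origin of the cube root). The following heuristic is made precise in Appendix E. A row of leverage $h$ forces the dual certificate to produce a value of order $\sqrt h\sin\theta$ from about $p/\rho$ observed entries. These entries must have size $\sqrt{h\rho}\sin\theta/p$. Each disturbs the equation of its column by $\sqrt h$ times that amount, and the rest of the column can cancel only $O(\sqrt p)$. Hence $p^3\gtrsim\rho h^2\sin^2\theta$.

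**Corollary 1** (No prior). *Let $\Lambda=\Gamma=I$, $h=\eta r/n$ and $\rho=\rho_{1/200}(\mathcal U_r,\mathcal V_r)$. In the noiseless case, $X$ is the unique solution with probability at least $1-n^{-20}$ if*

$$p\ge C(h+\rho\log n).$$

*For every $p$, it is a solution with probability at most $p/h$.*

*Proof.* Here $a_0^2=a_1^2=a_3=h$ and $a_2\le\sqrt h$. Apply Theorem 1 and Proposition 1. ∎

Thus every matrix with $h\ge\rho\log n$ has a threshold of order $h$, whereas [7], [8] give $h\log n$. The lower bounds of [3], [7] use matrices with $\rho\asymp h$.

### B. Diagonal Weighting

Theorem 2(b) concerns weight matrices of the form used in (1). Combining Corollary 1 with the rescaling idea of [13], [15] avoids the cube root.

**Corollary 2.** *Take a triple in $\mathcal M(\rho,h,\theta)$ and put $s=\sqrt\rho+\sqrt h\sin\theta$. In (1), replace $Q_U$ by $J_U=\operatorname{diag}(\min\{1,s/\|P_{\widetilde{\mathcal U}}e_i\|\})$, and $Q_V$ by the analogous $J_V$. In the noiseless case, $X$ is the unique solution with probability at least $1-n^{-20}$ if $p\ge C(\rho\log n+h\sin^2\theta)$.*

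*Proof.* Since $P_{\widetilde{\mathcal U}}-P_{\mathcal U_r}$ has norm at most $\sin\theta$ and vanishes on $\breve{\mathcal U}^\perp$, the norms $\|P_{\widetilde{\mathcal U}}e_i\|$ and $\|P_{\mathcal U_r}e_i\|$ differ by at most $\sqrt h\sin\theta$. So $J_U$ leaves the rows of $U_r$ with leverage at most $\rho$ unchanged, and all rows of $J_UU_r$ have norm at most $2s$.

Split the Gram matrix of $J_UU_r$ as $K_0+K_1$, where $K_0$ comes from the rows of leverage at most $\rho$. Then $K_0\succeq\frac{199}{200}I$ and $K_1\preceq\frac1{200}I$, so $K_1\preceq(K_0+K_1)/200$. Hence $h(J_U\mathcal U_r)\le5s^2$ and $\rho_{1/200}(J_U\mathcal U_r)\le2\rho$. The same holds for the row space. Apply Corollary 1 to $J_UXJ_V$. ∎

## IV. Application to coherent matrices

Take $r=1$, $\rho\asymp1/n$ and $h\asymp1$. This allows a constant share of each singular vector to sit on one coordinate, and then the bounds of [1], [7], [8], [10] require every entry. Theorem 2 gives the following worst-case orders.

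| Accuracy of the prior | Entries needed by (1) with the best weights |
|---|---|
| $\sin\theta=n^{-s}$, $0\le s\le1/4$ | $n^{2-2s}$ |
| $\sin\theta=n^{-s}$, fixed $1/4\le s<1$ | $n^{(5-2s)/3}$ |
| $0<\sin\theta\le1/n$ | $n\log n$ |

Power-law singular vectors give another example. If their coordinates are proportional to $i^{-s}$ for a fixed $0<s<1/2$, then $h\asymp n^{2s-1}$ and $\rho\asymp1/n$, with constants depending on $s$. By Corollary 1 the unweighted program needs order $n^{1+2s}$ entries. A prior with $\breve h\lesssim h$ and $\sin\theta\le n^{-2s}$ reduces this to $O(n\log n)$.

A single weight is order-optimal in Theorem 2 because that class only constrains the largest angle. When the angles differ, the multiple weights of [1] can be essential.

**Proposition 2.** *For every even $n\ge4$ there is a noiseless instance with $r=r'=2$ such that:*

*(a) for all $\lambda,\gamma\in(0,1]$, program (1) with $\Lambda=\lambda I$, $\Gamma=\gamma I$ recovers $X$ with probability at most $800p$;*

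*(b) with $\Lambda=\Gamma=\operatorname{diag}(n^{-1/2},1)$, it recovers $X$ with probability at least $1-n^{-20}$ once $p\ge C\log n/n$.*

*Proof.* Let $\phi_1,\phi_2$ be the normalized indicators of the two halves of $\{3,\dots,n\}$. Put

$$w=\frac{e_1+\sqrt{199}\,\phi_1}{\sqrt{200}},\qquad X=ww^T+\phi_2\phi_2^T,\qquad\widetilde U=\widetilde V=\Big[w,\ \frac{\phi_2+e_2}{\sqrt2}\Big].$$

The two components keep disjoint supports after weighting. Therefore $Sy=Q_U^2y\,\|Q_Vy\|/\|Q_Uy\|$ for $y\in\{w,\phi_2\}$.

In case (a), $e_1^TSw=\lambda\gamma/\sqrt{200}$ and $|e_2^TS\phi_2|\ge(1-\lambda^2)/\sqrt8$. By symmetry, $|\phi_2^TSe_2|\ge(1-\gamma^2)/\sqrt8$. Whether or not $\min\{\lambda^2,\gamma^2\}\ge1/2$, we get $a_0^2\ge1/800$, and Proposition 1 applies.

In case (b), $\mathcal U=\mathcal V=\mathcal U_r$ and $F=G=[w/n,\ \phi_2]$. Trimming the first row gives $\rho_{1/200}\lesssim1/n$. Also $a_1,a_2\lesssim n^{-1/2}$ and $a_3\lesssim1/n$, so Theorem 1 applies. ∎

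## V. Conclusion

Accurate but inexact prior subspaces let the weighted nuclear norm complete coherent matrices far below the rate $\eta r\log n/n$. Over the class $\mathcal M(\rho,h,\theta)$, the best weights need a rate of order $\min\{1,p_\star\}$. We have not optimized the constants, and we do not claim that the noise bound (5) is sharp.

## Appendix A. Required Lemmas and Backgrounds

Put $L=\lceil40\log n\rceil$. "With high probability" means except with probability $5n^2L\exp(-L)$. The sampled matrices in this appendix may be rectangular, with at most $n$ rows and $n$ columns.

### A. Concentration

**Lemma 1.** *Let $t>0$.*

*(a) ([20, Thm. 3.4].) If $z_l$ are independent centered vectors with $\|z_l\|\le b$ and $\sum_l\mathbb E\|z_l\|^2\le\sigma^2$, then*
$$\mathbb P\Big(\Big\|\sum_lz_l\Big\|>\sigma\sqrt{2t}+bt\Big)\le2\exp(-t).$$

*(b) ([21, Sec. 5].) Let $H$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\mu=\lambda_{\min}(\mathbb EH)$. Then*
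$$\mathbb P(\lambda_{\min}(H)<\mu/2)\le d\exp\Big(-\frac{\mu}{8b}\Big),\qquad\mathbb P(\|H\|>2\|\mathbb EH\|+bt)\le d\exp(-t).$$

*(c) ([22, Cor. 3.12 and Rem. 3.13], applied to the symmetric dilation.) Let $N$ have independent centered entries bounded by $b$. If the variances in each row and each column sum to at most $\sigma^2$, then*
$$\mathbb P\big(\|N\|>C(\sigma+b\sqrt t)\big)\le2n\exp(-t).$$

The next lemma is standard; see [2] and [8, Lemmas 4 and 5].

**Lemma 2.** *Let $U,V$ have orthonormal columns and squared row norms at most $\rho$, where $U$ may have no columns. Let $T=T(U,V)$ and $p\ge16\rho L$. Except with probability $n^2\exp(-L)$,*
$$\|\mathcal P_\Omega H\|_F^2\ge\tfrac p2\|H\|_F^2\quad\text{for all }H\in T.$$
*On this event, every $Z\in T$ equals $\mathcal P_T\Pi$ for some $\Pi$ supported on $\Omega$ with $\|\Pi\|_F\le\sqrt{2/p}\,\|Z\|_F$.*

*Proof.* On $T$, the operator $\mathcal A=\mathcal P_T\mathcal P_\Omega\mathcal P_T$ has mean $pI$. It is a sum of independent positive terms of norm at most $\max_{i,j}\|\mathcal P_T(e_ie_j^T)\|_F^2\le2\rho$. Apply Lemma 1(b) and take $\Pi=\mathcal P_\Omega\mathcal A^{-1}Z$. ∎

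### B. Adaptive Sampling

**Lemma 3.** *Let $\xi^{(0)},\dots,\xi^{(L-1)}$ be random $0/1$ matrices. Suppose that, given the earlier ones, the entries of $\xi^{(k)}$ are independent with means $q^{(k)}_{ij}$. These matrices can be coupled with $\Omega$ so that $(i,j)\in\Omega$ whenever $\sum_kq_{ij}^{(k)}\le p$ and $\xi_{ij}^{(k)}=1$ for some $k$.*

*Proof.* Take independent uniform variables $g_{ij}\in[0,1]$ and let $\Omega=\{(i,j):g_{ij}\le p\}$. Give each entry a level $\ell_{ij}$, initially $0$. If the entry has not yet been selected, round $k$ raises its level to $\ell_{ij}+q_{ij}^{(k)}(1-\ell_{ij})$. The entry is selected, meaning $\xi_{ij}^{(k)}=1$, if $g_{ij}$ is at most the new level. After its first selection, use fresh coins.

Given the history, the variables $g_{ij}$ of the unselected entries are independent and uniform on $(\ell_{ij},1]$. So the matrices have the required law. The level never exceeds $\sum_kq_{ij}^{(k)}$, which proves the claim. ∎

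This adaptivity is used only in the analysis. The existence of a certificate is a property of $\Omega$ alone.

**Lemma 4.** *Let $x^{(0)},\dots,x^{(L)}$ be nonnegative vectors of length at most $n$, adapted to a filtration $(\mathcal F_k)$, with $\max_ix_i^{(0)}\le L$. Let $M$ be a fixed nonnegative matrix with row sums at most $1$. Suppose that for all $i$, $k<L$ and $t>0$,*

$$\mathbb P\big(x_i^{(k+1)}>\tfrac12(Mx^{(k)})_i+t\ \big|\ \mathcal F_k\big)\le2\exp(-t).\tag{7}$$

*Then $\max_i\sum_{k=0}^Lx_i^{(k)}\le12L$ except with probability $n\exp(-L)$.*

*Proof.* Let $s_i^{(k)}$ be the positive part of $x_i^{(k+1)}-\frac12(Mx^{(k)})_i$. Integrating (7) gives $\mathbb E[\exp(s_i^{(k)}/2)\mid\mathcal F_k]\le3$. Hence
$$\mathbb P\Big(\sum_{k<L}s_i^{(k)}>5L\Big)\le3^L\exp(-5L/2)\le\exp(-L).$$
Outside these events, $m=\max_i\sum_kx_i^{(k)}$ satisfies $m\le L+m/2+5L$. ∎

### C. Two Interpolation Lemmas

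The first lemma handles the block where rows and columns both have small leverage. For $Z=UV^T$ it yields a certificate at the rate already established in [7], [8]. We need it for general targets, whose rows may be as large as a small multiple of $\sqrt p$.

**Lemma 5.** *Let $U,V$ have orthonormal columns and squared row norms at most $\rho$, and let $p\ge384\rho L$. Fix $Z\in T=T(U,V)$ such that all rows and columns of $P_UZ$ and $ZP_V$ have norm at most $z$. With high probability there is $\Pi$ supported on $\Omega$ with*
$$\mathcal P_T\Pi=Z,\qquad\|\Pi-Z\|\le Cz/\sqrt p.$$

Proof. See Appendix C.

The second lemma solves the equations of the heavy rows while limiting their effect on every column.

**Lemma 6.** *Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Let $V$ have orthonormal columns, at least one, with $\|V\|_{2\to\infty}^2\le\rho\le\varepsilon^2p/L$. Fix $Z=ZP_V$ and a matrix $A$ with as many rows as $Z$, such that*
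$$\|Z\|\le1,\qquad\|Z\|_{2\to\infty}\le\varepsilon\sqrt p,\qquad\|A\|\le1,\qquad\|A\|_{2\to\infty}\le\varepsilon^2p/\sqrt\rho.$$
*With high probability there is $\Pi$ supported on $\Omega$ with*
$$\Pi P_V=Z,\qquad\|\Pi-Z\|\le C\varepsilon,\qquad\max_j\|A^T(\Pi-Z)e_j\|\le C\varepsilon\sqrt p.$$

Proof. See Appendix D.

## Appendix B. Proof of Theorem 1

In this appendix, implied constants depend only on $\delta$. Put $T=T(U,V)$, $\kappa=1-\delta$ and $\rho'=\rho/\kappa$. Let $\varepsilon>0$ be small in terms of $\delta$. For $C_\delta$ large, (4) gives

$$\rho'L\le\varepsilon^2p,\qquad a_1\le\varepsilon\sqrt p,\qquad a_2\sqrt{\rho'}\le\varepsilon^2p,\qquad a_3\sqrt{\rho'}\le\varepsilon^3p^{3/2}.\tag{8}$$

Call row $i$ *light* if $\|u_i\|^2\le\rho$ and *heavy* otherwise. Classify the columns in the same way using $v_j$. Block subscripts $0$ and $1$ denote light and heavy indices. We have $U_0^TU_0\succeq\kappa I$, so an orthonormal basis for the columns of $U_0$ has squared row norms at most $\rho'$.

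Define $\hat U$ by $\hat U_0=U_0(U_0^TU_0)^{-1}$ and $\hat U_1=0$. Then $U^T\hat U=I$ and $\hat U^T\hat U=(U_0^TU_0)^{-1}$. Consequently

$$\|\hat U\|\le\kappa^{-1/2},\qquad\hat U-U=P_{\mathcal U^\perp}\hat U,\qquad\|\hat U-U\|^2\le\delta/\kappa.\tag{9}$$

Define $\hat V$ likewise, and set

$$Z=S-(I-\hat UU^T)S(I-V\hat V^T)=\hat UG^T+F\hat V^T-\hat UU^TSV\hat V^T.$$

Then $Z-S\in T^\perp$ and $\|Z\|\lesssim1$. Its blocks satisfy

$$Z_{00}\in T(U_0,V_0),\qquad Z_{10}=F_1\hat V_0^T,\qquad Z_{01}=\hat U_0G_1^T,\qquad Z_{11}=0.$$

**Step 1: the certificate.** We construct $\Pi$ supported on $\Omega$ with

$$\Pi-Z\in T^\perp,\qquad\|\Pi-Z\|\le1/100.\tag{10}$$

Empty blocks are skipped. Let $B$ be the restriction of the diagonal matrix $I+\sqrt{\rho'}\,(\varepsilon^2p)^{-1}D_U$ to the heavy rows. By (8),

$$\|BF_1\|\le2,\qquad\|BF_1\|_{2\to\infty}\le2\varepsilon\sqrt p,\qquad\|B^{-1}U_1\|_{2\to\infty}\le\varepsilon^2p/\sqrt{\rho'}.$$

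Apply Lemma 6 on block $10$ with parameter $\rho'$, an orthonormal basis for $V_0$, the target $\frac{\sqrt\kappa}2BZ_{10}$, and $A=B^{-1}U_1$. Multiply its output on the left by $\frac2{\sqrt\kappa}B^{-1}$, which preserves the support. This gives $\Pi_{10}=Z_{10}+\Xi_{10}$, supported on $\Omega$, with

$$\Xi_{10}V_0=0,\qquad\|\Xi_{10}\|\lesssim\varepsilon,\qquad\|\Xi_{10}^TU_1\|_{2\to\infty}\lesssim\varepsilon\sqrt p.$$

The transposed argument gives $\Pi_{01}=Z_{01}+\Xi_{01}$, supported on $\Omega$, with

$$U_0^T\Xi_{01}=0,\qquad\|\Xi_{01}\|\lesssim\varepsilon,\qquad\|\Xi_{01}V_1\|_{2\to\infty}\lesssim\varepsilon\sqrt p.$$

Now put

$$Z'=Z_{00}-\hat U_0U_1^T\Xi_{10}-\Xi_{01}V_1\hat V_0^T\in T(U_0,V_0),\qquad\Pi'=\begin{bmatrix}Z'&\Pi_{01}\\\Pi_{10}&0\end{bmatrix}.$$

Block multiplication, using $U_0^T\hat U_0=I$ and $\hat V_0^TV_0=I$, gives $(\Pi'-Z)V=0$ and $U^T(\Pi'-Z)=0$. Also $\|\Pi'-Z\|\lesssim\varepsilon$, so $\|Z'\|\lesssim1$.

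The light rows of the identity $\Pi'V=F$ read

$$Z'V_0=F_0-\hat U_0G_1^TV_1-\Xi_{01}V_1.$$

Hence the rows of $Z'P_{V_0}=Z'V_0\hat V_0^T$ have norm $\lesssim a_1+\sqrt\rho+\varepsilon\sqrt p\lesssim\varepsilon\sqrt p$. The rows of $P_{U_0}Z'$ have norm at most $\sqrt{\rho'}\|Z'\|\lesssim\varepsilon\sqrt p$. The columns obey the same bounds by symmetry.

The matrix $Z'$ is independent of the observations in block $00$. Lemma 5 therefore gives $\Pi_{00}$, supported on $\Omega$, with $\Pi_{00}-Z'\in T(U_0,V_0)^\perp$ and $\|\Pi_{00}-Z'\|\lesssim\varepsilon$. Padded with zeros, this difference lies in $T^\perp$. Replacing $Z'$ by $\Pi_{00}$ in $\Pi'$ yields (10) for small $\varepsilon$.

**Step 2: subgradients.** The subgradients of $\|Q_U\cdot Q_V\|_*$ at $X_r$ are the matrices

$$Q_U(\bar U\bar V^T+W)Q_V\quad\text{with}\quad\bar U^TW=0,\quad W\bar V=0,\quad\|W\|\le1.\tag{11}$$

We claim that $\Pi+W_0$ has this form for every $W_0\in T^\perp$ with $\|W_0\|\le1/100$.

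Let $J=Q_U^{-1}P_{\mathcal U^\perp}Q_U$. By (3), $\|J\|\le4/3$. The range of $J$ is $\mathcal N=Q_U^{-1}\mathcal U^\perp$, and $J$ is the identity on $\mathcal N$. The columns of $\bar U$ span $Q_U\mathcal U_r$, which is orthogonal to $\mathcal N$. Thus
$$JJ^T\succeq P_{\mathcal N}+J\bar U\bar U^TJ^T.$$
Restricting this inequality to $\mathcal N$ gives $\|J\bar U\|^2\le7/9$.

Since $I-\hat UU^T=P_{\mathcal U^\perp}-(\hat U-U)U^T$, relations (3) and (9) give

$$\|Q_U^{-1}(I-\hat UU^T)Q_U\bar U\|\le\frac{\sqrt7}3+\frac43\beta\sqrt{\frac\delta\kappa}\le\frac{\sqrt7}3+\frac4{3\sqrt{199}}<0.977.$$

The same holds for $V$, so $\|Q_U^{-1}(Z-S)Q_V^{-1}\|\le0.977^2$. By (3) and (10), the matrix $W=Q_U^{-1}(\Pi+W_0-S)Q_V^{-1}$ satisfies
$$\|W\|\le0.977^2+\frac{16}9\cdot\frac2{100}<1.$$
Also $\bar U^TW=0$ and $W\bar V=0$, because $\Pi+W_0-S\in T^\perp$. This proves the claim. In particular, $\|\Pi\|\le1$.

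**Step 3: injectivity on $T$.** We show that

$$\|H\|_F\lesssim\chi\,p^{-1/2}\|\mathcal P_\Omega H\|_F\quad\text{for all }H\in T.\tag{12}$$

Since $H_{00}\in T(U_0,V_0)$, Lemma 2 gives $\|H_{00}\|_F\le\sqrt{2/p}\,\|\mathcal P_\Omega H\|_F$. Put $K=U_1\hat U_0^T$, so that $KU_0=U_1$ and $\|K\|\lesssim1$. Because $H\in T$, there is a matrix $A$ with

$$H_{10}-KH_{00}=AV_0^T,\qquad H_{11}-KH_{01}=AV_1^T.\tag{13}$$

By Lemma 1(b), $\|\sum_i\omega_{ij}u_iu_i^T\|\le2p+hL$ for all $j$, except with probability $n^2\exp(-L)$. Summing over the columns of block $10$ gives
$$\|\mathcal P_\Omega(KH_{00})\|_F^2\le(2p+hL)\|\hat U_0^TH_{00}\|_F^2\lesssim\chi^2\|\mathcal P_\Omega H\|_F^2.$$

Apply Lemma 2 on block $10$, with no left factor, to the first identity in (13). It yields
$$\|A\|_F\lesssim\|AV_0^T\|_F\lesssim\chi p^{-1/2}\|\mathcal P_\Omega H\|_F.$$
This bounds $H_{10}$, and the transposed argument bounds $H_{01}$. The second identity in (13) then bounds $H_{11}$, proving (12).

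Steps 1 and 3 fail with total probability at most $20n^2L\exp(-L)\le n^{-20}$.

**Step 4: the error.** Let $\Psi=\hat X-X$. Both $X$ and $\hat X$ are feasible, so $\|\mathcal P_\Omega\Psi\|_F\le2pe$. Optimality and $\|Q_U\|,\|Q_V\|\le1$ give

$$\|Q_U(X_r+\Psi)Q_V\|_*\le\|Q_UX_rQ_V\|_*+2\|X_{r^+}\|_*.$$

Use the subgradient $\Pi+W_0$ and maximize over $W_0$ to obtain

$$\langle\Pi,\Psi\rangle+\tfrac1{100}\|\mathcal P_{T^\perp}\Psi\|_*\le2\|X_{r^+}\|_*.$$

Since $\Pi$ is supported on $\Omega$ and $\|\Pi\|_F\le\sqrt n$, we get $\|\mathcal P_{T^\perp}\Psi\|_*\lesssim\|X_{r^+}\|_*+pe\sqrt n$. By (12),
$$\|\mathcal P_T\Psi\|_F\lesssim\chi p^{-1/2}\big(2pe+\|\mathcal P_{T^\perp}\Psi\|_F\big).$$
Adding the two components proves (5). ∎

## Appendix C. Proof of Lemma 5

We may assume $z>0$ and increase $\rho$ to $p/(384L)$. Put $Z_0=Z$ and $\zeta_k=2^{1-k}z/L$. For the residual $Z_k\in T$ define

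$$x_i^{(k)}=\zeta_k^{-1}\big(\|e_i^TZ_kP_V\|^2+\|e_i^TP_UZ_k\|^2\big)^{1/2},$$
$$y_j^{(k)}=\zeta_k^{-1}\big(\|P_UZ_ke_j\|^2+\|Z_kP_Ve_j\|^2\big)^{1/2}.$$

Both are at most $L$ when $k=0$. We omit the superscript within a round.

From $Z_k=Z_kP_V+P_UZ_k(I-P_V)$ we get $\|e_i^TZ_k\|\le\zeta_kx_i$. Similarly $\|Z_ke_j\|\le\zeta_ky_j$. Bounding the three terms of $\mathcal P_TZ_k$ separately gives

$$|(Z_k)_{ij}|\le\sqrt\rho\,\big(\|P_UZ_ke_j\|+\|e_i^TZ_kP_V\|+\|e_i^TP_UZ_k\|\big)\le\sqrt{2\rho}\,\zeta_k(x_i+y_j).$$

In round $k<L$, draw independent $\xi_{ij}\in\{0,1\}$ with means $q_{ij}=\min\{1,16\rho(x_i+y_j)\}$. With $0/0=0$, set

$$(\Pi_k)_{ij}=\xi_{ij}(Z_k)_{ij}/q_{ij},\qquad N_k=\Pi_k-Z_k,\qquad Z_{k+1}=Z_k-\mathcal P_T\Pi_k=-\mathcal P_TN_k.$$

Condition on the past. The entries of $N_k$ are independent and centered, and they vanish where $q_{ij}\in\{0,1\}$. Therefore

$$|(N_k)_{ij}|\le\frac{\zeta_k}{8\sqrt{2\rho}},\qquad\sum_j\mathbb E(N_k)_{ij}^2\le\frac{\zeta_k^2x_i}{16\rho},\qquad\sum_i\mathbb E(N_k)_{ij}^2\le\frac{\zeta_k^2y_j}{16\rho}.\tag{14}$$

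**The sampling budget.** Since $Z_{k+1}P_V=-N_kP_V$ and $P_UZ_{k+1}=-P_UN_k$, the number $\zeta_{k+1}x_i^{(k+1)}$ is the norm of the concatenated vector

$$\sum_{l,j}(N_k)_{lj}\,\big(\mathbf 1_{l=i}P_Ve_j,\ (P_U)_{il}e_j\big).$$

Put $M_{il}=\frac12\mathbf 1_{l=i}+(P_U)_{il}^2/(2\rho)$. Its row sums are at most $1$, because $\sum_l(P_U)_{il}^2=(P_U)_{ii}\le\rho$. The coefficient of $(N_k)_{lj}$ above has squared norm at most $2\rho M_{il}\le2\rho$.

By (14), Lemma 1(a) applies with $b=\zeta_k/8$ and $\sigma^2=\zeta_k^2(Mx)_i/8$. Except with conditional probability $2\exp(-t)$,

$$x_i^{(k+1)}\le\sqrt{(Mx)_i\,t}+t/4\le\tfrac12(Mx)_i+t.$$

So (7) holds for $x$, and by symmetry for $y$. By Lemma 4, all sums $\sum_kx_i^{(k)}$ and $\sum_ky_j^{(k)}$ are at most $12L$. Then $\sum_kq_{ij}^{(k)}\le384\rho L=p$, and under the coupling of Lemma 3 every $\Pi_k$ is supported on $\Omega$.

**The norm.** Apply Lemma 1(c) with $t=L$, conditionally in each round. On the preceding event, (14) gives

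$$\|N_k\|\lesssim\zeta_k\sqrt{L/\rho}\lesssim2^{-k}z/\sqrt p,\qquad\|Z_{k+1}\|\le2\|N_k\|.$$

Moreover $\|Z_L\|_F\le12L\sqrt n\,\zeta_L\le z$. Lemma 2 holds for all targets at once. It supplies $\Pi_L$, supported on $\Omega$, with $\mathcal P_T\Pi_L=Z_L$ and $\|\Pi_L\|\le z\sqrt{2/p}$.

The sum $\Pi=\sum_{k\le L}\Pi_k$ has $\mathcal P_T\Pi=Z$ by telescoping, and

$$\Pi-Z=\sum_{k<L}(\Pi_k-Z_k)+\sum_{0<k<L}Z_k+\Pi_L.\tag{15}$$

Summing the bounds gives $\|\Pi-Z\|\lesssim z/\sqrt p$. The failure probability is at most $(2n+2nL+n^2)\exp(-L)$. ∎

## Appendix D. Proof of Lemma 6

Put $Z_0=Z$ and

$$\zeta_k=2^{-k}\varepsilon\sqrt p/L,\qquad R_k=2^{-k/2}\varepsilon\sqrt p,\qquad x_i^{(k)}=\|e_i^TZ_k\|/\zeta_k.$$

Then $x_i^{(0)}\le L$. Call round $k<L$ *regular* if $\|Z_k\|\le2^{-k}$ and $\max_ix_i^{(k)}\le12L$. In an irregular round, sample nothing and set $Z_{k+1}=0$.

In a regular round, draw independent $\xi_{ij}\in\{0,1\}$ with means

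$$q_i=\frac p{16}\Big(\frac{x_i+1}L+2^{-k}\Big)\le p,$$

and let $N_{ij}=(\xi_{ij}/q_i-1)(Z_k)_{ij}$. *Discard* column $j$ if $\|A^TNe_j\|>R_k$. With $D$ the diagonal indicator of the discarded columns, set

$$\Pi_k=(Z_k+N)(I-D),\qquad Z_{k+1}=(Z_k-\Pi_k)P_V.$$

We first analyze one regular round, conditionally on the past. Since $Z_k=Z_kP_V$, we have $|(Z_k)_{ij}|\le\zeta_kx_i\sqrt\rho$. Thus

$$\|Z_ke_j\|\le2^{-k}\sqrt\rho\le R_k,\qquad|(Z_k)_{ij}|/q_i\le b_k:=16\cdot2^{-k}\varepsilon\sqrt{\rho/p}.\tag{16}$$

**Columns are rarely discarded.** Using $q_i\ge2^{-k}p/16$ and (16),

$$\mathbb E\|A^TNe_j\|^2\le\frac{\varepsilon^4p^2}\rho\cdot\frac{16\cdot2^k}p\cdot4^{-k}\rho=16\varepsilon^2R_k^2.$$

So $\mathbb P(D_{jj}=1)\le16\varepsilon^2$. A single row contributes a vector of norm at most $b_k\varepsilon^2p/\sqrt\rho\le R_k/2$ to $A^TNe_j$. Chebyshev's inequality for the sum over the other rows gives

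$$\pi_{ij}:=\mathbb P(D_{jj}=1\mid\xi_{ij}=1)\le64\varepsilon^2.$$

**Rows contract.** We have
$$e_i^TZ_{k+1}=\sum_j(Z_k-\Pi_k)_{ij}\,e_j^TP_V.$$
The summands are independent, since the $j$th depends only on column $j$ of $\xi$. The mean of $(Z_k-\Pi_k)_{ij}$ is $\pi_{ij}(Z_k)_{ij}$, so the mean of the sum has norm at most $64\varepsilon^2\zeta_kx_i$.

Each $(\Pi_k)_{ij}$ equals $(Z_k)_{ij}/q_i$ with probability at most $q_i$, and is zero otherwise. The centered summands therefore have norm at most $b_k\sqrt\rho\le16\varepsilon^2\zeta_k$. Their total variance is at most $\rho\zeta_k^2x_i^2/q_i\le16\varepsilon^2\zeta_k^2x_i$. By Lemma 1(a), except with probability $2\exp(-t)$,

$$x_i^{(k+1)}\le128\varepsilon^2x_i+8\varepsilon\sqrt{2x_it}+32\varepsilon^2t\le x_i/2+t.$$

This is (7) with $M=I$. It holds trivially in an irregular round.

**The spectral norm contracts.** The variances in a row of $N$ sum to at most $16L\zeta_k^2x_i/p\le192\varepsilon^24^{-k}$. Those in a column sum to at most $16L\,4^{-k}\rho/p\le16\varepsilon^24^{-k}$. Also $b_k\sqrt L\le16\varepsilon^22^{-k}$.

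Parts (c) and (b) of Lemma 1 give, except with probability $3n\exp(-L)$,
$$\|N\|\lesssim\varepsilon2^{-k},\qquad\|V^TD\|^2=\|V^TDV\|\le32\varepsilon^2+\rho L\le33\varepsilon^2.$$
Since $\Pi_k-Z_k=N(I-D)-Z_kVV^TD$, it follows for small $\varepsilon_0$ that

$$\|Z_{k+1}\|\le\|\Pi_k-Z_k\|\le C\varepsilon2^{-k}\le2^{-k-1}.\tag{17}$$

**Summing the rounds.** Intersect the events of Lemma 4 and Lemma 2 (with no left factor) with the event that (17) holds in every regular round. The complement has probability at most $(n+n^2+3nL)\exp(-L)$. On this intersection all rounds are regular, by induction. Also $\sum_kq_i^{(k)}\le\frac p{16}(12+1+2)<p$, so by Lemma 3 every $\Pi_k$ is supported on $\Omega$.

Lemma 2 supplies $\Pi_L$, supported on $\Omega$, with $\Pi_LP_V=Z_L$ and
$$\|\Pi_L\|_F\le\sqrt{2/p}\cdot12L\sqrt n\,\zeta_L\le\varepsilon/\sqrt n\le\varepsilon\sqrt p.$$
The last step uses $p\ge\rho\ge1/n$.

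Put $\Pi=\sum_{k\le L}\Pi_k$. Then $\Pi P_V=Z$, and (15) and (17) give $\|\Pi-Z\|\lesssim\varepsilon$.

Finally, $\|A^T(\Pi_k-Z_k)e_j\|\le R_k$ for every $j$ and $k<L$. This holds by construction for a kept column, and by (16) for a discarded one. Also $\|A^TZ_ke_j\|\le R_k$ by (16). Summing in (15) gives $\|A^T(\Pi-Z)e_j\|\lesssim\varepsilon\sqrt p$. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 2

If $X$ solves (1) in the noiseless case, some subgradient $\Pi$ of the form (11) is supported on $\Omega$. It satisfies

$$\|\Pi\|\le1,\qquad\Pi V_r=SV_r,\qquad\Pi^TU_r=S^TU_r.\tag{18}$$

### A. Proof of Proposition 1

After transposing if necessary, there are a fixed $i$ and a fixed unit vector $w\in\mathcal V_r$ with $e_i^TSw=a_0$. By (18) and the Cauchy–Schwarz inequality, success implies $a_0^2\le\sum_j\omega_{ij}w_j^2$. The right side has mean $p$, and Markov's inequality finishes the proof. ∎

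### B. Proof of Theorem 2(a)

The case $p=1$ is trivial. Let $\tau=\sin\theta$. Since $r'=r$, we have $\|P_{\widetilde{\mathcal U}}P_{\mathcal U_r^\perp}\|\le\tau$, and so
$$\|Q_U^{-1}P_{\mathcal U_r^\perp}\|^2\le1+(\tau^{-1}-1)\tau^2\le5/4.$$
Thus $\mathcal U=\mathcal U_r$, and likewise $\mathcal V=\mathcal V_r$.

For a unit vector $u\in\mathcal U_r$ we have $\|Q_U^2u\|^2\le2\tau^2$ and $\|Q_Uu\|^2\ge\tau$. The same holds for $\mathcal V_r$. Hence $\beta^2\le2\tau$ and $\alpha\le\|S\|\le2\tau$. Apply (6) with $\delta=1/200$. ∎

### C. Proof of Theorem 2(b)

Put $\vartheta=\min\{\theta,\pi/8\}$ and $\tau=\sin\vartheta\ge\frac13\sin\theta$. Let $m$ be the least even integer with $m\ge2/\rho$. Then $m\le4/\rho$, $rm\le n/2$ and $r(m+2)\le n$.

Both instances below have $X=U_rV_r^T$. For arbitrary weights, put
$$\Delta_L=(U_r^TQ_U^2U_r)^{1/2},\qquad\Delta_R=(V_r^TQ_V^2V_r)^{1/2}.$$
Take the polar decomposition $\Delta_L\Delta_R=OP$, with $O$ orthogonal and $P\succ0$. Then $\bar U\bar V^T=Q_UU_r\Delta_L^{-1}O\Delta_R^{-1}V_r^TQ_V$, so

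$$SV_r=Q_U^2U_rM,\qquad S^TU_r=Q_V^2V_rM^{-1},\qquad M=\Delta_L^{-1}O\Delta_R=\Delta_RP^{-1}\Delta_R\succ0.\tag{19}$$

In particular $M_{11}>0$ and $M_{11}(M^{-1})_{11}\ge1$. We derive necessary conditions on $\Omega$ that do not involve the weights.

**Case 1: $p_\star=\rho\log n$.** We adapt the missed-row argument of [3]. Take disjoint sets $B_1,\dots,B_r$ of size $m$, and let $B_0$ contain the remaining indices. Let $\phi_k$ be the normalized indicator of $B_k$. Put
$$V_r=[\phi_1,\dots,\phi_r],\qquad U_r=[\cos\vartheta\,\phi_1+\tau\phi_0,\ \phi_2,\dots,\phi_r],$$
and let both priors equal $\mathcal V_r$. Then $\breve h\le\max\{1/m,2/n\}\le\rho$, so the triple is in the class.

For $i\in B_0$ we have $Q_Ue_i=e_i$, and (19) gives $e_i^TS\phi_1=\tau M_{11}|B_0|^{-1/2}>0$. By (18), each of these rows, of which there are at least $n/2$, needs an observation in the columns $B_1$.

If $p\le\min\{1/2,\rho\log n/16\}$, then $(1-p)^m\ge\exp(-2pm)\ge n^{-1/2}$. The necessary condition therefore has probability at most $\exp(-\sqrt n/2)$, which is below $1/4$ since $n\ge8$.

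**Case 2: $p_\star$ equals one of the other two terms.** Put $h_0=h/400$ and $t=\sqrt{(1-2h_0)/m}$. In $\mathbb R^{m+2}$ define

$$\psi=(\sqrt{h_0},\sqrt{h_0},t,\dots,t),\qquad\psi'_j=(-1)^j\psi_j,\qquad w=\cos\vartheta\,\psi+\tau\psi'.$$

The vectors $\psi,\psi'$ are orthonormal, and $\psi_j/2\le w_j\le\sqrt2\,\psi_j$. Let the columns of $U_r=V_r$ be $r$ copies of $w$ on disjoint blocks. Let both priors be spanned by the corresponding copies of $\psi$.

All principal angles equal $\vartheta$, and $\breve h=2\max_j\psi_j^2\le h$. Apart from the first two rows of each block, the leverage scores of $\mathcal U_r$ are at most $2/m\le\rho$. The exceptional rows have Gram matrix $2h_0I\preceq I/200$. So the triple is in the class.

Suppose that some weights succeed, and restrict the matrix $\Pi$ of (18) to the first diagonal block. The columns of $SV_r$ and $S^TU_r$ lie in $\breve{\mathcal U}$, so

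$$\Pi w=f\psi+f'\psi',\qquad\Pi^Tw=g\psi+g'\psi'$$

for some scalars $f,f',g,g'$. Both weight matrices fix $\psi'$, so (19) gives $f'=\tau M_{11}$ and $g'=\tau(M^{-1})_{11}$. Therefore
$$\Phi:=\max\{|f|+|f'|,\ |g|+|g'|\}\ge\tau.$$

After transposing if necessary, $\Phi=|f|+|f'|$. Then $|(\Pi w)_i|=\Phi\sqrt{h_0}$ for some $i\in\{1,2\}$. Row $i$ of $\Pi$ has norm at most $1$, so

$$\tau^2h_0\le\sum_j\omega_{ij}w_j^2.\tag{20}$$

Column $j$ also has norm at most $1$, and $|(\Pi^Tw)_j|\le\Phi\psi_j$. Isolating the $i$th term of $(\Pi^Tw)_j$ gives
$$|\Pi_{ij}|\,w_i\le\Phi\psi_j+\Big(\sum_{l\ne i}\omega_{lj}w_l^2\Big)^{1/2}.$$
Multiply by $\omega_{ij}w_j/\Phi$ and sum over $j$. The left side becomes at least $w_i|(\Pi w)_i|/\Phi\ge h_0/2$, so

$$\frac{h_0}2\le\sum_j\omega_{ij}w_j\Big[\psi_j+\frac1\tau\Big(\sum_{l\ne i}\omega_{lj}w_l^2\Big)^{1/2}\Big].\tag{21}$$

Neither (20) nor (21) involves the weights. For fixed $i$, the right side of (20) has mean $p$. By independence, Jensen's inequality and $\sum_jw_j\le\sqrt{m+2}\le\sqrt{6/\rho}$, the right side of (21) has mean at most $p+\tau^{-1}p^{3/2}\sqrt{6/\rho}$.

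There are four choices of $i$ and orientation. By Markov's inequality, the probability that any weights succeed is at most

$$\min\Big\{\frac{4p}{\tau^2h_0},\ \ \frac8{h_0}\Big(p+\frac{\sqrt6\,p^{3/2}}{\tau\sqrt\rho}\Big)\Big\}.$$

If $p\le ch\sin^2\theta$, the first expression is $O(c)$. If $p\le c(\rho h^2\sin^2\theta)^{1/3}$, then also $p\le ch$, and the second is $O(c)$. A small absolute constant $c$ makes the probability at most $1/4$. ∎
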